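\documentclass[matprg]{svjour3}

\usepackage{amsmath, amssymb, algorithm, algorithmic}

\newtheorem{assumption}{Assumption}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cF}{{\cal F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\diag}{\operatorname{diag}}
\numberwithin{equation}{section}

\title{Nondegenerate Fixed-Step Methods Pay a Nearly \\ Logarithmic Price for Unknown Nonconvexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we ask how well a single predetermined stepsize policy can serve smooth problems whose degree of nonconvexity is unknown. For unconstrained problems with upper curvature $L$, lower curvature $\ell\in[L/N^2,L]$ and initial gap $\Delta$, the optimal dimension-free bound on the squared gradient norm after $N$ gradient evaluations has order $\sqrt{L\ell}\,\Delta/N$. Adaptive methods attain this order without knowing $\ell$. We prove that nondegenerate fixed-step methods cannot: each of them loses a factor $\Omega(\log N/\log\log N)$ for some $\ell$, even with unlimited memory and a free choice of the best search point. Nondegeneracy means that the search points are separated on linear objectives, or that the guarantee survives gradient errors; an inverse polynomial separation or error level is enough. The bound follows from a Kraft-type inequality, which limits the sum of the reciprocal losses over well-separated values of $\ell$. We also give an explicit horizon-dependent stepsize policy for the accelerated gradient method of Ghadimi and Lan that loses only ${\cal O}(\log N)$ for all $\ell$ at once. The lower bound is therefore tight up to the factor $\log\log N$.
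\end{abstract}

\section{Introduction}\label{sec_intro}
In 2013, Ghadimi and Lan~\cite{GL} extended Nesterov's accelerated gradient (AG) method~\cite{Nes} to nonconvex problems, with the aim of handling convex and nonconvex objectives by one stepsize policy. The basic problem is
\begin{equation}\label{NLP}
\Psi^*=\inf_{x\in\bbr^d}\Psi(x)>-\infty,
\end{equation}
where $\Psi$ is differentiable and, for some $0<\ell\le L$,
\begin{equation}\label{curv}
-\frac{\ell}{2}\|y-x\|^2\le \Psi(y)-\Psi(x)-\langle\nabla\Psi(x),y-x\rangle\le\frac L2\|y-x\|^2\quad\forall x,y\in\bbr^d.
\end{equation}
We write $\cF(L,\ell)$ for the class of these functions, in all dimensions $d$. In~\cite{GL}, condition \eqref{curv} arises from a sum $\Psi=f+h$ with $h$ convex, and $\ell$ is the Lipschitz constant $L_f$ of $\nabla f$.

Let $\Delta$ bound the initial optimality gap. Ghadimi and Lan prove that $N$ iterations of the AG method with a cautious policy reach a squared gradient norm of at most $6L\Delta/N$. For composite problems on a domain of radius $M$, they use the aggressive policy of the convex theory and bound the squared gradient mapping by ${\cal O}(L^2M^2/N^3+L\ell M^2/N)$. This second bound improves as $\ell$ decreases, although the stepsizes are fixed in advance and do not involve $\ell$.

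The best dependence on $\ell$ has since been identified. Proximal point schemes~\cite{CDHS18,Paq,KMM} achieve the rate $\sqrt{L\ell}\,\Delta/N$ up to logarithmic terms, and a lower bound of this order is given in~\cite{ZG}, building on~\cite{CDHS21}. Lan, Ouyang and Zhang~\cite{LOZ} attain this order with a method that needs no problem parameters. Their method, like the uniform methods in~\cite{GLZ,Paq}, inspects the oracle's answers and changes its steps accordingly. This leaves open how far the original approach of~\cite{GL} can go. Can one policy, fixed in advance, be optimal for every $\ell$?

We study this question for problem \eqref{NLP} and for general \emph{fixed-step methods}
\begin{equation}\label{FSM}
x_k=x_1-\frac1L\sum_{i<k}h_{ki}\,g_i,\qquad g_i=\nabla\Psi(x_i),\qquad k=1,\dots,N.
\end{equation}
The real coefficients $h_{ki}$ are arbitrary and may depend on $N$, but not on $\Psi$. This format covers all predetermined policies for the AG method, as well as long steps, scheduled restarts and parallel runs of several methods. We say that \eqref{FSM} has \emph{overhead $C$ at $\ell$} if
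\begin{equation}\label{overhead}
\min_{k=1,\dots,N}\|\nabla\Psi(x_k)\|^2\le C\,\frac{\sqrt{L\ell}\,\Delta}{N}
\end{equation}
for all $\Psi\in\cF(L,\ell)$, all $x_1$, and all $\Delta\ge\Psi(x_1)-\Psi^*$. The relevant range is $L/N^2\le\ell\le L$; at its left end, \eqref{overhead} becomes the convex rate $L\Delta/N^2$ of~\cite{KF}. Our lower bound needs the following nondegeneracy condition, with a parameter $\delta\in(0,1]$.

\begin{assumption}\label{ass}
At least one of the following holds.
\begin{itemize}
\item[a)] The row sums $t_k=\sum_{i<k}h_{ki}$ satisfy $|t_k-t_l|\ge\delta$ for all $k\ne l$.
\item[b)] The bounds \eqref{overhead} under consideration remain valid when the $g_i$ in \eqref{FSM} are arbitrary vectors with $\|g_i-\nabla\Psi(x_i)\|\le\delta\sqrt{L\Delta}$.
\end{itemize}
\end{assumption}

Part a) says that the method does not nearly repeat a search point on a linear objective. Part b) says that it tolerates small errors. The parameter $\delta$ enters our final bound only through a double logarithm.

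Our results are as follows. First, let $L\ge\ell_1>\dots>\ell_J\ge L/N^2$ have consecutive ratios at least $(4\log_2(N/\delta))^{12}$. We prove that if a method has overhead $C_j$ at $\ell_j$ for every $j$, and Assumption~\ref{ass} holds, then
\begin{equation}\label{kraft_intro}
\sum_{j=1}^J\frac1{C_j}={\cal O}(1).
\end{equation}
Devoting a fraction $1/C_j$ of the budget to a separate run for each $\ell_j$ gives the same tradeoff. Thus, up to a constant, nothing is gained by sharing gradients between these curvature levels. In particular, for inverse polynomial $\delta$, the overhead is $\Omega(\log N/\log\log N)$ at some $\ell$.

Second, we show that the AG method itself realizes the tradeoff \eqref{kraft_intro}, as soon as consecutive ratios are at least $4$. The policy is explicit, depends on $N$, allows the weight $\alpha_k=1$, and satisfies Assumption~\ref{ass}.a) with $\delta=1$. It gives overhead ${\cal O}(\log N)$ over the whole range of $\ell$. For inverse polynomial $\delta$, it follows that an overhead of order $[\log(2L/\ell)]^\gamma$ is attainable for $\gamma>1$ and unattainable for $\gamma<1$.

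The closest earlier lower bound that we know is due to Arjevani and Shamir~\cite{AS}, who study oblivious methods with an unknown strong convexity constant. They work with quadratic objectives and polynomial approximation. Quadratics cannot give \eqref{kraft_intro}, because a quadratic that is bounded below is convex. Recent lower bounds for predetermined stepsizes~\cite{MC,TFZH} concern gradient descent on convex functions. Our proof starts from the dual certificates of performance estimation~\cite{DT,THG}, which Grimmer, Jo and Park~\cite{GJP} also use to study general fixed-step methods in the convex case. We attach to each certificate a spectrum of total mass $2N$. A small overhead at $\ell$ forces part of this mass to lie near $\sqrt{L/\ell}$. The main step shows that the location of the mass changes little between two certificates of the same method, provided that they are polynomially comparable.

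Section~\ref{sec_upper} presents the stepsize policy, Section~\ref{sec_lower} proves the lower bound, and Section~\ref{sec_concl} lists what remains open. In the proofs we replace $\Psi$ by $\Psi/L$, so that $L=1$. For a matrix $U$, we write $\Sym U=(U+U^T)/2$, $\sigma_1(U)\ge\sigma_2(U)\ge\cdots$ for the singular values, and $\|U\|$ and $\|U\|_F$ for the spectral and Frobenius norms. The vector of ones is $\one$ and the $i$-th unit vector is $e_i$.

\section{A stepsize policy for the accelerated gradient method}\label{sec_upper}
This section shows how the AG method can divide its iterations among several curvature levels. Starting from $y_0=z_0$, the method of~\cite{GL} computes
\begin{equation}\label{AG}
x_k=(1-\alpha_k)y_{k-1}+\alpha_kz_{k-1},\qquad y_k=x_k-\beta_kg_k,\qquad z_k=z_{k-1}-\lambda_kg_k,
\end{equation}
where $g_k=\nabla\Psi(x_k)$. We allow $\alpha_k\in(0,1]$, whereas~\cite{GL} takes $\alpha_k<1$ for $k\ge2$. It follows from \eqref{AG} that
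\begin{equation}\label{AGdiff}
\begin{split}
y_k-z_k&=(1-\alpha_k)(y_{k-1}-z_{k-1})+(\lambda_k-\beta_k)g_k,\\
x_{k+1}&=x_k-\beta_kg_k-\alpha_{k+1}(y_k-z_k).
\end{split}
\end{equation}
Taking all $g_k$ equal, we see that Assumption~\ref{ass}.a) holds whenever $\lambda_k\ge\beta_k\ge\delta/L$ for all $k$. The aggressive policy of~\cite{GL} has $\lambda_1<\beta_1$, but \eqref{AGdiff} shows that it also satisfies the assumption, with $\delta=1/3$.

Our policy is a concatenation of the following blocks. Each is a variant of the methods OGM-G and FISTA-G~\cite{KF,LPR}, and we combine inequalities in the same pattern as those papers. The factor $1+1/m$ adds the damping needed to absorb negative curvature.

\begin{algorithm}[H]
\caption{An AG block of length $m$}\label{alg_block}
\begin{algorithmic}
\STATE Input: a state of the AG method in which $y=z$.
\STATE 0. Set $\mu_1=1$ and $\kappa_1=0$. For $n\ge1$, define $\mu_{n+1}>1$ and $\kappa_{n+1}$ by
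\[
\mu_{n+1}(\mu_{n+1}-1)=\Big(1+\frac1m\Big)\mu_n^2,\qquad \kappa_{n+1}=\Big(1-\frac1{\mu_n}\Big)(\mu_n+\kappa_n).
\]
\STATE 1. For $n=m,m-1,\dots,1$, perform one iteration of \eqref{AG} with
\[
\alpha=\frac{\mu_n}{\mu_n+\kappa_n},\qquad\beta=\frac1L,\qquad\lambda=\frac{\beta}{\alpha}.
\]
\end{algorithmic}
\end{algorithm}

We measure progress by $\phi(x):=\Psi(x)-\|\nabla\Psi(x)\|^2/(2L)$. By \eqref{curv}, we have $\Psi^*\le\phi(x)\le\Psi(x)$.

\begin{lemma}\label{lem_block}
Let $\Psi\in\cF(L,\ell)$, and suppose that $m=1$ or $12\ell m^2\le L$. If Algorithm~\ref{alg_block} starts from $y=z=x-\nabla\Psi(x)/L$, then it ends with $y=z=x^+-\nabla\Psi(x^+)/L$, where $x^+$ is its last search point, and
\begin{equation}\label{descent}
\phi(x)-\phi(x^+)\ge\frac{m^2}{48L}\|\nabla\Psi(x^+)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $x^n,y^n,z^n,g^n$ be the vectors computed at counter value $n$. Give the initial data the superscript $m+1$, and put $\phi^n=\phi(x^n)$. Bound $\Psi(x^j+y^i-y^j)$ from below by \eqref{curv} at $x^j$ and from above by \eqref{curv} at $x^i$. This gives
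\begin{equation}\label{pair}
\phi^i-\phi^j\ge\langle g^j,y^i-y^j\rangle-\frac\ell2\|y^i-y^j\|^2 .
\end{equation}
Define $v^{m+1}=0$ and $v^n=v^{n+1}+(g^n-v^{n+1})/\mu_n$. Induction with \eqref{AGdiff} shows that
\[
x^n=y^{n+1}-(\mu_n-1)v^{n+1},\qquad y^n-z^n=\kappa_nv^n,\qquad y^{n+1}-y^n=\mu_nv^n .
\]
In particular, $y^1=z^1$ and $v^1=g^1$. If $m=1$, then \eqref{pair} gives $\phi^2-\phi^1\ge\|g^1\|^2/2$, and we are done.

Now let $12\ell m^2\le1$. Put $\omega_n=(1+1/m)^{n-1}\in[1,3]$ and $c_n=\omega_n/\mu_n^2$ for $n\le m$. The recursion for $\mu_n$ implies that $\mu_n\ge\mu_{n-1}+1/2$, hence $\mu_n\ge(n+1)/2$, and that $c_{n-1}-c_n=c_{n-1}/\mu_n$. Therefore
\begin{equation}\label{telescope}
(c_{n-1}-c_n)g^n=c_{n-1}v^n-c_nv^{n+1}.
\end{equation}
Add the inequalities \eqref{pair} for $(i,j)=(n+1,n)$ with weights $c_n$, $1\le n\le m$, and for $(i,j)=(1,n)$ with weights $c_{n-1}-c_n$, $2\le n\le m$. The left sides sum to $c_m(\phi^{m+1}-\phi^1)$. Let $V=\sum_{k=1}^m\|v^k\|^2$. By $y^n-y^1=\sum_{k<n}\mu_kv^k$ and \eqref{telescope}, the inner products sum to
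\begin{align*}
\sum_{k=1}^m\mu_k\Big\langle v^k,\,c_kg^k-\sum_{n>k}(c_{n-1}-c_n)g^n\Big\rangle
&=\sum_{k=1}^m\omega_k\langle v^k,v^k-v^{k+1}\rangle\\
&\ge\frac12\sum_{k=1}^m\omega_k\big(\|v^k\|^2-\|v^{k+1}\|^2\big)\ge\frac{\|g^1\|^2}4+\frac V{4m},
\end{align*}
where the last step uses $\omega_k-\omega_{k-1}\ge1/m$. By the Cauchy--Schwarz inequality, $\|y^n-y^1\|^2\le(n-1)\mu_{n-1}^2V$. The terms that are subtracted thus total at most
\[
\frac\ell2\Big[3V+\sum_{n=2}^m\frac{3(n-1)}{\mu_n}V\Big]\le3\ell mV\le\frac V{4m}.
\]
Since $c_m\le12/m^2$, we obtain \eqref{descent}. \qed
\end{proof}

To serve several values of $\ell$, we run the short blocks before the long ones.

\begin{theorem}\label{thm_upper}
Let $N\ge12$, let $L\ge\ell_1>\dots>\ell_J\ge L/N^2$ satisfy $\ell_j\ge4\ell_{j+1}$, and let $C_j>0$ satisfy $\sum_j1/C_j\le1$. Then some predetermined policy for $N$ iterations of \eqref{AG} has overhead $1536\,C_j$ at $\ell_j$ for every $j$, and satisfies Assumption~\ref{ass}.a) with $\delta=1$.
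\end{theorem}

\begin{proof}
Put $K_j=\ell_j^{-1/2}$, $m_j=\max\{1,\lfloor K_j/4\rfloor\}\ge K_j/8$, and $n_j=\lceil N/(4C_jm_j)\rceil$. Take one step with $\alpha=\beta=\lambda=1$. Then, for $j=1,\dots,J$ in this order, run $n_j$ blocks of length $m_j$. We have $\sum_jK_j\le2N$, and at most two of the $K_j$ are below $4$. So this takes at most $1+N/4+2+N/2\le N$ iterations. Fill the remainder with blocks of length one. Throughout, $\lambda_k\ge\beta_k=1$.

Let $\Psi\in\cF(1,\ell_j)$. Lemma~\ref{lem_block} applies to every block of the first $j$ stages. Summing \eqref{descent} over these blocks, we get
\[
\Delta\ge\frac{n_jm_j^2}{48}\min_k\|\nabla\Psi(x_k)\|^2\ge\frac{NK_j}{1536\,C_j}\min_k\|\nabla\Psi(x_k)\|^2 ,
\]
which is the claim. \qed
\end{proof}

\begin{corollary}\label{cor_upper}
For each $N\ge12$, the AG method admits the following predetermined policies, both satisfying Assumption~\ref{ass}.a) with $\delta=1$.
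\begin{itemize}
\item[a)] A policy with overhead $3072(1+\log_2N)$ at every $\ell\in[L/N^2,L]$.
\item[b)] For any $\gamma>1$, a policy with overhead $c_\gamma[\log_2(2L/\ell)]^\gamma$ at every such $\ell$, where $c_\gamma$ depends only on $\gamma$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $\ell_j=4^{1-j}L$ and $J=1+\lfloor\log_2N\rfloor$. Each $\ell$ in the range satisfies $\ell\le\ell_j<4\ell$ for some $j$. Apply Theorem~\ref{thm_upper} with $C_j=J$ for a), and with $C_j=j^\gamma\sum_{i\ge1}i^{-\gamma}$ for b). \qed
\end{proof}

Two comments may help to place this result. First, a logarithmic grid over an unknown parameter is a familiar device; see, e.g.,~\cite{RA}. Theorem~\ref{thm_upper} shows that the whole grid fits into one trajectory of \eqref{AG}, with no regularization and no bounded domain. Second, the stages that are too aggressive for $\Psi$ may increase the objective. They do no harm, because they come last and \eqref{overhead} refers to the best search point.

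\section{The lower bound for fixed-step methods}\label{sec_lower}
We now show that the tradeoff in Theorem~\ref{thm_upper} is close to the best possible. Subsection~\ref{sub_spec} contains the linear algebra, Subsection~\ref{sub_cert} turns a guarantee into a matrix inequality, and Subsection~\ref{sub_main} combines the two.

Fix a method \eqref{FSM}. Let $H=(h_{ki})$ be its strictly lower triangular $N\times N$ matrix, and put
\[
A=I+H,\qquad X=A^{1/2}=\sum_{i=0}^{N-1}\binom{1/2}{i}H^i .
\]
All eigenvalues of $X$ are equal to one.

\subsection{Dissipation spectra}\label{sub_spec}
For a symmetric matrix $P$, let $\Sigma(P)=PX+X^TP$. The solution formula for Lyapunov's equation reads
\begin{equation}\label{lyap}
P=\int_0^\infty e^{-\tau X^T}\Sigma(P)\,e^{-\tau X}\,d\tau .
\end{equation}
We call $P$ \emph{admissible} if $P\succ0$ and $\Sigma(P)\succeq0$. The \emph{dissipation spectrum} of such a $P$ is the list $\rho_1\ge\dots\ge\rho_N\ge0$ of eigenvalues of $\hat\Sigma=P^{-1/2}\Sigma(P)P^{-1/2}$. It is unchanged when $P$ is scaled, and its sum is always
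\begin{equation}\label{budget}
\tr\big(P^{-1}\Sigma(P)\big)=2\tr X=2N .
\end{equation}
Put $\rho(s)=\rho_{\lceil s\rceil}$ for $0<s\le N$ and $\rho(s)=0$ for $s>N$. By Ky Fan's maximum principle,
\begin{equation}\label{kyfan}
\Phi_P(u):=\int_0^u\rho(s)\,ds=\max\big\{\tr(\Pi\hat\Sigma):\ 0\preceq\Pi\preceq I,\ \tr\Pi\le u\big\}.
\end{equation}

The next lemma compares two admissible matrices. The point is that their ratio $Q$ enters only through its logarithm, and only in the argument of $\Phi_P$.

\begin{lemma}\label{lem_compare}
Let $P$ and $P'$ be admissible, with $P\preceq P'\preceq QP$. Let $\eta\in(0,1]$, and let $r\ge2+\log_2(Q/\eta)$ be an integer. Then for all $u\ge1$,
\[
\Phi_{P'}(u)\le\Phi_P\big(3r^2u/\eta^2\big)+4\eta N .
\]
\end{lemma}

\begin{proof}
Put $n=r^2u/\eta^2\ge1$, $\tau=N/n$, $G=X(X+\tau I)^{-1}$ and $F=G^r$. We may change coordinates so that any one admissible matrix becomes $I$. Under this change, $X$, $G$ and $F$ undergo a similarity, and the symmetric forms undergo a congruence. In such coordinates $\Sigma(I)=X+X^T\succeq0$. For $v=(X+\tau I)z$, we then have
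\[
0\le\tau\langle Xz,z\rangle=\langle Gv,v-Gv\rangle\le\|v\|^2/4 .
\]
Since $(I-G)v=\tau z$, it follows that
\begin{equation}\label{Gfacts}
\|G\|\le1,\qquad\|G\|_F^2\le\tr G=\frac N{1+\tau}\le n,\qquad\|\Sigma(I)^{1/2}(I-G)\|^2\le\frac\tau2 .
\end{equation}

Write $\Sigma=\Sigma(P)$ and $\Sigma'=\Sigma(P')$. Because $F$ commutes with $X$, the matrix $\tilde P=F^TP'F+\eta P$ is admissible, with $\Sigma(\tilde P)=F^T\Sigma'F+\eta\Sigma$. Applying \eqref{budget} to both $\tilde P$ and $P$, we obtain
\begin{equation}\label{identity}
\tr\big(\tilde P^{-1}F^T\Sigma'F\big)=\tr\big((P^{-1}-\eta\tilde P^{-1})\Sigma\big).
\end{equation}
Neither side depends on the coordinates.

We bound the right side in coordinates where $P=I$. By Horn's product inequality \cite[Section 3.3]{HJ}, the arithmetic-geometric mean inequality and \eqref{Gfacts},
\[
\sigma_k(F)^k\le\prod_{i\le k}\sigma_i(F)\le\prod_{i\le k}\sigma_i(G)^r\le(n/k)^{rk/2}.
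\]
The matrix $\Pi=I-\eta\tilde P^{-1}$ satisfies $0\preceq\Pi\preceq I$ and $\Pi\preceq F^TP'F/\eta\preceq(Q/\eta)F^TF$. For $k>2n$, its $k$-th eigenvalue is thus at most $2^{r-2}(n/k)^r\le(n/k)^2$. Hence $\tr\Pi\le3n$, and the right side of \eqref{identity} is at most $\Phi_P(3n)$ by \eqref{kyfan}.

We bound the left side in coordinates where $P'=I$. Here $\tilde P\preceq(1+\eta)I$, so the left side is at least $\|\Sigma'^{1/2}F\|_F^2/(1+\eta)$. From $I-F=(I-G)\sum_{i<r}G^i$ and \eqref{Gfacts}, we get $\|\Sigma'^{1/2}(I-F)\|\le r\sqrt{\tau/2}$. If $\Pi'$ attains the maximum in \eqref{kyfan} for $\Phi_{P'}(u)$, then
\[
\|\Sigma'^{1/2}F\|_F\ge\|\Pi'^{1/2}\Sigma'^{1/2}F\|_F\ge\sqrt{\Phi_{P'}(u)}-r\sqrt{u\tau/2}=\sqrt{\Phi_{P'}(u)}-\eta\sqrt{N/2}.
\]
As $\Phi_{P'}(u)\le2N$, this yields $\|\Sigma'^{1/2}F\|_F^2\ge\Phi_{P'}(u)-2\eta N$. Dividing this lower bound by $1+\eta$ reduces it by at most $2\eta N$, which completes the proof. \qed
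\end{proof}

\subsection{Certificates of convergence}\label{sub_cert}
We call $\Lambda\in\bbr^{N\times N}$ a \emph{flow matrix} if its off-diagonal entries are nonpositive and the vectors $a=\Lambda\one$ and $s=\Lambda^T\one$ are nonnegative. These are the doubly hyperdominant matrices of stability theory~\cite{WB,LRP}. With $\pi_{ij}=-\Lambda_{ji}$ for $i\ne j$, we have
\begin{equation}\label{flow}
(\Lambda y)_j=a_jy_j+\sum_{i\ne j}\pi_{ij}(y_j-y_i).
\end{equation}
One can view $\pi$ as a flow with sources $a$, sinks $s$ and value $|\Lambda|:=\sum_ja_j=\sum_js_j$. Define $E_\Lambda\succeq0$ by
\begin{equation}\label{energy}
y^TE_\Lambda y=\frac12\sum_{i\ne j}\pi_{ij}(y_i-y_j)^2+\frac12\sum_ja_jy_j^2=y^T\Lambda y-\frac12\sum_js_jy_j^2 .
\end{equation}
Both $E_\Lambda$ and $P_\Lambda:=\Sym(\Lambda X)$ are linear in $\Lambda$. The matrix $\Lambda X$ plays the role of a geometric mean of $\Lambda$ and $\Lambda A$; compare~\cite{Dru}.

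\begin{lemma}\label{lem_flow}
Let $\Lambda$ be a flow matrix with $\Sym(\Lambda A)\succeq0$.
\begin{itemize}
\item[a)] We have $P_\Lambda\succeq0$ and $\Sigma(P_\Lambda)=\Sym(\Lambda A)+X^T(\Sym\Lambda)X$.
\item[b)] If $|\Lambda|=1$, then $\one^T\Lambda A\one\le8N^2$.
\item[c)] If all $a_j>0$, then $P_\Lambda$ is admissible, $\Lambda$ is invertible, and $y=\Lambda^{-1}e_i$ satisfies
\[
0\le y_k\le y_i\ \ \forall k,\qquad y_i\ge1/|\Lambda|,\qquad y^TE_\Lambda y\ge y_i/2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The identity in a) follows by expanding and using $X^2=A$. Its right side is positive semidefinite by \eqref{energy}, so $P_\Lambda\succeq0$ by \eqref{lyap}.

For b), note that \eqref{budget} gives $\Sigma(P)\preceq2NP$ for admissible $P$. This extends to $P_\Lambda$: add a positive multiple of the solution of $\Sigma(P)=I$ and let the multiple tend to zero. Put $p=\one^TP_\Lambda\one=s^TX\one$. By Jensen's inequality, \eqref{energy} and a),
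\[
p^2\le\sum_js_j(X\one)_j^2\le2\cdot\one^T\Sigma(P_\Lambda)\one\le4Np .
\]
Hence $p\le4N$ and $\one^T\Lambda A\one\le\one^T\Sigma(P_\Lambda)\one\le2Np\le8N^2$.

In c), we have $\Sym\Lambda\succ0$, which with a) and \eqref{lyap} gives the first two claims. By \eqref{flow}, $(\Lambda y)_k<0$ at a negative minimum of $y$, and $(\Lambda y)_k>0$ at a positive maximum. Thus $0\le y_k\le y_i$. Moreover $s^Ty=\one^T\Lambda y=1$, so $y_i|\Lambda|\ge1$. Finally, $y^TE_\Lambda y=y_i-\frac12\sum_js_jy_j^2\ge y_i/2$. \qed
\end{proof}

Every guarantee of the form \eqref{overhead} is certified by a flow matrix. The proof follows the interpolation and duality arguments of~\cite{DT,THG,DS,RGP}. We also need a bound on the size of the certificate, and Assumption~\ref{ass} is used only in this lemma.

\begin{lemma}\label{lem_cert}
Let $L=1$, $N\ge2$ and $\ell\in[N^{-2},1]$. Suppose that the method has overhead $C\le N$ at $\ell$, and that Assumption~\ref{ass} holds. Put $D=N/(C\sqrt\ell)\ge1$. Then there are a flow matrix $\Lambda$ and a diagonal matrix $W\succeq0$ such that
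\begin{equation}\label{cert}
\Sym(\Lambda A)\succeq W+\frac\ell2A^TE_\Lambda A,\qquad|\Lambda|=1,\qquad\tr W\ge\frac D8,\qquad\tr\Lambda\le\frac{33N^4}{\delta^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu=\ell/(1+\ell)\in[\ell/2,1/2]$. Put $\theta=0$ in case a) of Assumption~\ref{ass}, and $\theta=\min\{\delta^2,1/D\}/4$ in case b). For vectors $g_1,\dots,g_N$, write $y_k=-\sum_iA_{ki}g_i$. Consider the problem of maximizing $z$ over these vectors and real numbers $z,\phi_1,\dots,\phi_N$, subject to
\begin{gather}
\phi_i+\theta\ge\phi_j+\langle g_j,y_i-y_j\rangle-\frac\nu2\|y_i-y_j\|^2\quad(i\ne j),\label{interp}\\
\phi_k\ge0,\qquad\phi_1+\frac12\|g_1\|^2\le\frac12,\qquad z\le\|g_k\|^2\quad(k=1,\dots,N).\label{side}
\end{gather}

We first show that the optimal value is at most $4/D$. Given a feasible point, define
\begin{gather*}
q(y)=\max\Big\{0,\ \max_j\Big[\phi_j+\langle g_j,y-y_j\rangle-\frac\nu2\|y-y_j\|^2\Big]\Big\},\\
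\Psi(x)=\min_y\Big\{q(y)+\frac12\|x-y\|^2\Big\}.
\end{gather*}
The function $q+\nu\|\cdot\|^2/2$ is convex, and so is the quadratic form $\|x-y\|^2+\ell\|x\|^2-\nu\|y\|^2$. Hence $\Psi+\ell\|\cdot\|^2/2$ is convex. Also, $\Psi-\|\cdot\|^2/2$ is concave and $\Psi\ge0$. Thus $\Psi\in\cF(1,\ell)$, with $\nabla\Psi(x)=x-y(x)$ for the unique minimizer $y(x)$.

At $x_k:=y_k+g_k=-\sum_ih_{ki}g_i$, the function being minimized is at least
\[
\phi_k+\frac12\|g_k\|^2+\frac{1-\nu}2\|y-y_k\|^2 .
\]
By \eqref{interp} and $\phi_k\ge0$, its value at $y_k$ is at most $\phi_k+\frac12\|g_k\|^2+\theta$. Consequently $\|\nabla\Psi(x_k)-g_k\|\le2\sqrt\theta$ and $\Psi(x_1)\le1$. So the $x_k$ form a run of the method with $\Delta=1$, exact in case a) and with permitted errors in case b). By \eqref{overhead}, $\min_k\|g_k\|\le D^{-1/2}+2\sqrt\theta\le2D^{-1/2}$, as required.

Next we dualize. The constraints are affine in $z$, the $\phi_k$ and the Gram matrix of the $g_k$, which ranges over the positive semidefinite cone. They all hold strictly at the one-dimensional point $g_k=\gamma$, $\phi_k=1/4+\gamma y_k$, $z=0$, for small $\gamma>0$. Indeed, either $\theta>0$ or the numbers $y_k=-\gamma(1+t_k)$ are distinct. Hence there are nonnegative Lagrange multipliers $\pi_{ij}$ for \eqref{interp}, and $s_k$, $u$, $w_k$ for the three groups in \eqref{side}, for which the Lagrangian is everywhere at most $4/D$. Its coefficients of $z$ and $\phi_k$, and its constant term, give
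\begin{equation}\label{dual1}
\sum_kw_k=1,\qquad s_k+\sum_j\pi_{kj}=u\,(e_1)_k+\sum_i\pi_{ik},\qquad\frac u2+\theta\sum_{i\ne j}\pi_{ij}\le\frac4D .
\end{equation}
Its dependence on the Gram matrix gives, for all $g\in\bbr^N$ and $y=Ag$,
\begin{equation}\label{dual2}
\sum_{i\ne j}\pi_{ij}g_j(y_j-y_i)+\frac u2g_1^2\ge\sum_kw_kg_k^2+\frac\nu2\sum_{i\ne j}\pi_{ij}(y_i-y_j)^2 .
\end{equation}
If $u=0$, then $s=0$ by \eqref{dual1}, and the left side of \eqref{dual2} vanishes at $g=\one$, while the right side is at least one. So $u>0$, and we divide all multipliers by $u$.

Let $W=\diag(w)$ and define $\Lambda$ by \eqref{flow} with $a=e_1$. By \eqref{dual1}, $\Lambda^T\one=s\ge0$ and $\tr W\ge D/8$. Since $y_1=g_1$, the left side of \eqref{dual2} is now $g^T\Lambda Ag-y_1^2/2$. This proves the matrix inequality in \eqref{cert}.

It remains to bound $\tr\Lambda=1+\sum\pi_{ij}$. Evaluate the matrix inequality at $\one$ and apply Lemma~\ref{lem_flow}.b):
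\[
\tr W+\frac\ell4\sum_{i\ne j}\pi_{ij}(t_i-t_j)^2\le8N^2 .
\]
In case a), this gives $\sum\pi_{ij}\le32N^4/\delta^2$. In case b), we have $D\theta\ge\delta^2/4$, and \eqref{dual1} gives $\sum\pi_{ij}\le4\tr W/(D\theta)\le128N^2/\delta^2\le32N^4/\delta^2$. \qed
\end{proof}

\subsection{The tradeoff between curvature levels}\label{sub_main}
We can now prove the main result. We mix the certificates slightly, so that Lemma~\ref{lem_compare} applies to them. We then show that each one claims a different part of the total mass $2N$.

\begin{theorem}\label{thm_lower}
Let $N\ge12$, $\delta\in(0,1]$ and $b=\log_2(N/\delta)$. Let $L\ge\ell_1>\dots>\ell_J\ge L/N^2$ satisfy $\ell_j\ge(4b)^{12}\ell_{j+1}$. Suppose that a fixed-step method \eqref{FSM} has overhead $C_j$ at $\ell_j$ for $j=1,\dots,J$, and that Assumption~\ref{ass} holds. Then
\begin{equation}\label{kraft}
\sum_{j=1}^J\frac1{C_j}\le3000 .
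\end{equation}
\end{theorem}

\begin{proof}
We have $b>3.5$ and $J\le1+(\log_2N)/6\le\min\{b,N\}$. The indices with $C_j>N$ contribute at most $1$ to \eqref{kraft}. We discard them and renumber the rest. Put $K_j=\ell_j^{-1/2}\le N$ and $D_j=NK_j/C_j$. Let $\Lambda_j$ and $W_j$ be given by Lemma~\ref{lem_cert}, and write $E_j=E_{\Lambda_j}$.

\emph{Step 1: mixing the certificates.} Let $\Lambda_0=\diag(\tau,\tau^2,\dots,\tau^N)$. As $\tau\downarrow0$, the matrix $\Lambda_0^{1/2}A\Lambda_0^{-1/2}$ tends to $I$. Since $E_{\Lambda_0}=\Lambda_0/2$, we can fix $\tau\in(0,1/2]$ with $\Sym(\Lambda_0A)\succeq A^TE_{\Lambda_0}A$. Define
\[
\Lambda_*=\sum_{j=0}^J\Lambda_j,\qquad\varepsilon=\frac1{32N^3\tr\Lambda_*},\qquad\bar\Lambda_j=\Lambda_j+\varepsilon\Lambda_*,\qquad P_j=P_{\bar\Lambda_j},
\]
and write $E_*=E_{\Lambda_*}$. Then $|\bar\Lambda_j|\le2$, all entries of $\bar\Lambda_j\one$ are positive, and
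\begin{equation}\label{mixed}
\Sym(\bar\Lambda_jA)\succeq W_j+A^T\Big(\frac{E_j}{2K_j^2}+\frac{\varepsilon E_*}{2N^2}\Big)A .
\end{equation}
By Lemma~\ref{lem_flow}, each $P_j$ is admissible and $\varepsilon P_{\Lambda_*}\preceq P_j\preceq2P_{\Lambda_*}$. Since $\tr\Lambda_*\le34N^5/\delta^2$, it follows that
\begin{equation}\label{ratio}
P_j\preceq\frac2\varepsilon P_{j+1}\preceq QP_j,\qquad Q:=\frac4{\varepsilon^2}\le2^{24+16b}.
\end{equation}

\emph{Step 2: two norm estimates.} Fix $j$ and let $T=E_j^{1/2}\bar\Lambda_j^{-1}W_j^{1/2}$. We claim that
\begin{equation}\label{Tbounds}
\|T\|\le K_j\qquad\mbox{and}\qquad\|T\|_F^2\ge D_j/128 .
\end{equation}
For $c\in\bbr^N$, put $y=\bar\Lambda_j^{-1}W_j^{1/2}c$ and evaluate \eqref{mixed} at $g=A^{-1}y$. This gives
\begin{equation}\label{square}
\frac{y^TE_jy}{2K_j^2}+\frac{\varepsilon\,y^TE_*y}{2N^2}\le\langle W_j^{1/2}g,c\rangle-\|W_j^{1/2}g\|^2\le\frac{\|c\|^2}4 ,
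\end{equation}
which implies the first claim.

For the second, consider a diagonal entry $w_i$ of $W_j$ with $w_i\ge\tr W_j/(2N)$. Such entries make up at least half of $\tr W_j$, and each is at least $1/(16N)$. Let $y=\bar\Lambda_j^{-1}e_i$. By Lemma~\ref{lem_flow}.c), and by \eqref{square} with $c=e_i/\sqrt{w_i}$,
\[
\frac{y_i}2\le y^T(E_j+\varepsilon E_*)y\le\frac{N^2}{2w_i}\le8N^3 .
\]
All entries of $y$ lie in $[0,y_i]$, so \eqref{energy} gives $\varepsilon\,y^TE_*y\le\frac\varepsilon2y_i^2\tr\Lambda_*\le y_i/4$. Therefore $y^TE_jy\ge y_i/4\ge1/8$. The $i$-th column of $T$ has squared norm $w_i\,y^TE_jy$. Summing over these $i$ yields $\|T\|_F^2\ge\tr W_j/16\ge D_j/128$.

\emph{Step 3: locating the mass.} Let $\rho_1\ge\dots\ge\rho_N$ be the dissipation spectrum of $P_j$. Since $P_j=\Sym(\bar\Lambda_jX)$, we can write $\bar\Lambda_jX=P_j^{1/2}(I+S)P_j^{1/2}$ with $S$ skew-symmetric. Hence
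\[
T=U(I+S)^{-1}V,\qquad U=E_j^{1/2}XP_j^{-1/2},\qquad V=P_j^{-1/2}W_j^{1/2},
\]
and $\|(I+S)^{-1}\|\le1$. By Lemma~\ref{lem_flow}.a), \eqref{energy} and \eqref{mixed}, we have $\Sigma(P_j)\succeq W_j+X^TE_jX$. So $\sigma_k(U)^2$ and $\sigma_k(V)^2$ are both at most $\rho_k$. The product inequality for singular values \cite[Section 3.3]{HJ} now gives
\[
\sigma_{2k}(T)\le\sigma_{2k-1}(T)\le\sigma_k(U)\sigma_k(V)\le\rho_k .
\]
Together with \eqref{Tbounds}, this shows that
\[
\frac{D_j}{256}\le\int_0^\infty\min\{\rho(s)^2,K_j^2\}\,ds .
\]
Split the integral at $u_j=N/(bK_j)$ and $v_j=bN/K_j$. On the three pieces, bound the integrand by $K_j^2$, $K_j\rho(s)$ and $(2N/s)^2$, respectively; the last bound follows from \eqref{budget}. After division by $NK_j$, we get
\begin{equation}\label{band}
\frac1{256\,C_j}\le\frac5b+\frac{\Phi_{P_j}(v_j)-\Phi_{P_j}(u_j)}N .
\end{equation}

\emph{Step 4: adding up.} Take $\eta=1/b$ and $r=\lceil2+\log_2(Qb)\rceil\le27+17b\le25b$. Then $K_{j+1}/K_j\ge(4b)^6\ge3r^2b^4$, which means that $3r^2v_{j+1}/\eta^2\le u_j$. Also $v_{j+1}\ge1$. By \eqref{ratio} and Lemma~\ref{lem_compare},
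\[
\Phi_{P_{j+1}}(v_{j+1})\le\Phi_{P_j}(u_j)+4N/b .
\]
Summing \eqref{band} over $j$, and using $\Phi_{P_1}(v_1)\le2N$, we conclude that
\[
\sum_j\frac1{256\,C_j}\le\frac{5J}b+2+\frac{4J}b\le11 .
\]
With the discarded indices restored, the sum in \eqref{kraft} is at most $2817$. \qed
\end{proof}

Taking as many curvature levels as the range allows gives a counterpart of Corollary~\ref{cor_upper}.

\begin{corollary}\label{cor_lower}
Let $N\ge12$. If a fixed-step method has overhead $C$ at every $\ell\in[L/N^2,L]$, and Assumption~\ref{ass} holds, then
\begin{equation}\label{price}
C\ge\frac{\log N}{18000\,\log\big(4\log_2(N/\delta)\big)} .
\end{equation}
In particular, consider a family of fixed-step methods, one for each $N$, that satisfy Assumption~\ref{ass} with $\log(1/\delta)\le(\log N)^{{\cal O}(1)}$.
\begin{itemize}
\item[a)] Their largest overhead over $\ell\in[L/N^2,L]$ is $\Omega(\log N/\log\log N)$.
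\item[b)] For $0\le\gamma<1$, they cannot have overhead ${\cal O}([\log(2L/\ell)]^\gamma)$ uniformly in $N$ and $\ell\in[L/N^2,L]$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm_lower} with $\ell_j=(4b)^{-12(j-1)}L$ and $J=1+\lfloor\log N/(6\log(4b))\rfloor$. This gives \eqref{price} and part a). In part b), the overhead would be ${\cal O}((\log N)^\gamma)$ over the whole range, contradicting a). \qed
\end{proof}

We close this section with three observations. First, Theorem~\ref{thm_lower} places no restriction on the memory of the method or on the signs and sizes of its coefficients. Still, within the class of Corollary~\ref{cor_lower}, no method improves the largest overhead of the AG policy in Corollary~\ref{cor_upper}.a) by more than a factor ${\cal O}(\log\log N)$. Second, the loss needs both predetermined steps and an unknown $\ell$. It disappears for known $\ell$, by Theorem~\ref{thm_upper} with $J=1$, and for adaptive methods, by~\cite{LOZ}. Third, the right side of \eqref{price} tends to infinity whenever $\log(1/\delta)=N^{o(1)}$. A family of fixed-step methods with bounded overhead would therefore have to violate both parts of Assumption~\ref{ass} at $\delta=\exp(-N^c)$, for some $c>0$ and all large $N$.

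\section{Concluding remarks}\label{sec_concl}
We have determined, up to a factor $\log\log N$, the cost of using one nondegenerate fixed-step method for all degrees of nonconvexity. The AG method of Ghadimi and Lan can come within ${\cal O}(\log N)$ of the rate $\sqrt{L\ell}\,\Delta/N$ for all $\ell\in[L/N^2,L]$ at once. Under Assumption~\ref{ass} with inverse polynomial $\delta$, every fixed-step method loses $\Omega(\log N/\log\log N)$ for some such $\ell$.

These results concern unconstrained problems, deterministic coefficients and bounds in terms of $\Delta$, and the numerical constants have not been optimized. We have not closed the remaining factor $\log\log N$, and we do not know whether Assumption~\ref{ass} can be dropped. It would also be of interest to find the corresponding tradeoff for the radius-based composite bounds and the stochastic bounds of~\cite{GL}.

\begin{thebibliography}{99}
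\bibitem{AS} Y.~Arjevani and O.~Shamir. On the iteration complexity of oblivious first-order optimization algorithms. In {\em ICML}, 2016. arXiv:1605.03529.
\bibitem{CDHS18} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Accelerated methods for nonconvex optimization. {\em SIAM J. Optim.}, 28, 2018.
\bibitem{CDHS21} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points II: first-order methods. {\em Math. Program.}, 185, 2021.
\bibitem{DS} Y.~Drori and O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. In {\em ICML}, 2020.
\bibitem{DT} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. {\em Math. Program.}, 145, 2014.
\bibitem{Dru} S.~Drury. Principal powers of matrices with positive definite real part. {\em Linear Multilinear Algebra}, 63, 2015.
\bibitem{GL} S.~Ghadimi and G.~Lan. Accelerated gradient methods for nonconvex nonlinear and stochastic programming. {\em Math. Program.}, 156, 2016. Preprint, October 2013.
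\bibitem{GLZ} S.~Ghadimi, G.~Lan, and H.~Zhang. Generalized uniformly optimal methods for nonlinear programming. {\em J. Sci. Comput.}, 79, 2019.
\bibitem{GJP} B.~Grimmer, S.~Jo, and C.~Park. On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671, 2026.
\bibitem{HJ} R.~A. Horn and C.~R. Johnson. {\em Topics in Matrix Analysis}. Cambridge University Press, 1991.
\bibitem{KF} D.~Kim and J.~A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. {\em J. Optim. Theory Appl.}, 188, 2021.
\bibitem{KMM} W.~Kong, J.~G. Melo, and R.~D.~C. Monteiro. Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs. {\em SIAM J. Optim.}, 29, 2019.
\bibitem{LOZ} G.~Lan, Y.~Ouyang, and Z.~Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.
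\bibitem{LPR} J.~Lee, C.~Park, and E.~K. Ryu. A geometric structure of acceleration and its role in making gradients small fast. In {\em NeurIPS}, 2021.
\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. {\em SIAM J. Optim.}, 26, 2016.
\bibitem{MC} J.~Ma and Y.~Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
\bibitem{Nes} Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. {\em Soviet Math. Dokl.}, 27, 1983.
\bibitem{Paq} C.~Paquette, H.~Lin, D.~Drusvyatskiy, J.~Mairal, and Z.~Harchaoui. Catalyst for gradient-based nonconvex optimization. In {\em AISTATS}, 2018.
\bibitem{RGP} T.~Rotaru, F.~Glineur, and P.~Patrinos. Tight convergence rates of the gradient method on smooth hypoconvex functions. arXiv:2203.00775, 2022.
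\bibitem{RA} V.~Roulet and A.~d'Aspremont. Sharpness, restart, and acceleration. {\em SIAM J. Optim.}, 30, 2020.
\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. {\em Math. Program.}, 161, 2017.
\bibitem{TFZH} C.-E. Tsai, I.~Fatkhullin, L.~Zhang, and N.~He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.
\bibitem{WB} J.~C. Willems and R.~W. Brockett. Some new rearrangement inequalities having application in stability analysis. {\em IEEE Trans. Automat. Control}, 13, 1968.
\bibitem{ZG} D.~Zhou and Q.~Gu. Lower bounds for smooth nonconvex finite-sum optimization. In {\em ICML}, 2019.
\end{thebibliography}

\end{document}
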